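# Learning Single-Index Models with Frozen Gaussian Biases Requires Exponential Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Bietti, Bruna, Sanford and Song proved that a shallow ReLU network with one shared direction and frozen Gaussian biases has a benign population landscape on single-index data, once its width exceeds a threshold that depends on the link function. We determine the worst-case size of this threshold. For links whose first two derivatives each cost a factor of at most $B$, it is $\exp(\Theta(B^2))$, although polynomial width suffices to approximate them. The lower bound holds at every regularization level and comes from an explicit smooth link of information exponent two. Unless the regularization is exponentially small, gradient flow on this link is trapped forever, at any width and even with infinite data. The cause is the tail of the bias distribution. With Cauchy biases, polynomial width gives a benign landscape for all $B$-Lipschitz links. At infinite width, tails of order $T^{-2}$ can make the landscape benign for every link, and lighter tails cannot.

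## 1 Introduction

A network that learns a target $x\mapsto f(\langle\theta^*,x\rangle)$ must approximate the univariate link $f$ and find the direction $\theta^*$. The first task needs few neurons. We ask whether a network that is wide enough for the first task is also wide enough for the second.

Bietti, Bruna, Sanford and Song [BBSS22] studied a ReLU network whose $N$ neurons share one trainable direction and have frozen Gaussian biases, with a ridge penalty $\lambda$ on the output weights. They showed that if $\lambda<\lambda^*(f)$ and $N\gtrsim\lambda^{-1}\log(1/\lambda)$, then every critical direction of the population loss is parallel or orthogonal to $\theta^*$. Their guarantees for gradient flow rest on this fact. The threshold is free of the dimension, but it degenerates as the first nonzero Hermite coefficient of $f$ tends to zero. To our knowledge, neither a lower bound nor an upper bound uniform over a smoothness class was known.

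We give both, for the class
$$\mathcal F_B=\{f:\ \mathbb Ef(Z)=0,\ \ \|f\|=1,\ \ \sup|f'|\le B,\ \ \|f''\|\le B\|f'\|\},\qquad B\ge2,$$
where $Z$ is standard Gaussian and $\|\cdot\|$ is the Gaussian $L^2$ norm.

- **Exponential width is necessary.** For an explicit $f\in\mathcal F_B$, below width $e^{\Omega(B^2)}$ the loss has, with high probability and for every $\lambda\ge0$, local minimizers that barely improve on the zero predictor (Corollary 5.2). Gradient flow is trapped at any width unless $\lambda\le e^{-\Omega(B^2)}$ (Theorem 6.1).
- **The exponent has the right order.** Width $e^{O(B^2)}$ gives a benign landscape for all of $\mathcal F_B$ at once (Theorem 5.3).
- **Heavy tails remove the obstruction.** With Cauchy biases and no other change, polynomial width suffices (Theorem 7.2). At infinite width, the critical tail exponent is $2$ (Theorem 7.1).

The hard link is concentrated near the origin, where biases are plentiful, and one version is supported in $[-1,1]$. However, a network with correlation $m=\langle\theta,\theta^*\rangle$ sees a Gaussian smoothing of the link. We arrange cancellations so that, after smoothing, only neurons with a kink near $mM$ respond, where $M\asymp B$. As the alignment improves, this point leaves the range of the biases and the loss increases.

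## 2 Related Work

**Single-index models.** The role of Hermite coefficients was identified in [DH18, BGJ21]. Later work reduced the dependence of the sample size on the dimension, for example by smoothing the loss [DNGL23] or reusing data [LOSW24, KJW+26]. Our question concerns the dependence on the link, and persists with infinitely many samples.

**Learning the link together with the direction.** The closest results after [BBSS22] are [BBP23] and [PS25]. They prove global convergence when the link is learned in the whole Gaussian $L^2$ space, and implement this with kernels that are diagonal in the Hermite basis. Such kernels commute with Gaussian smoothing, so the obstruction found here cannot occur. Both papers also exhibit traps, for a student whose link is held fixed.

**Spurious critical points.** ReLU networks with untied weights can have spurious minima when the teacher has several directions [SS18, ZBGL26]. In kernel feature selection, Ruan, Liu and Jordan [RLJ21] showed that the Laplace kernel, whose spectral density is Cauchy, removes stationary points that the Gaussian kernel has. Their theme is similar to that of Section 7, but their objective and mechanism are different.

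**Superoscillations.** A signed binomial combination of small translations can imitate a large translation. This idea is due to Aharonov, Anandan, Popescu and Vaidman [AAPV90]; see [ACS+17] for a mathematical account. We use their coefficients and prove the estimates we need. The representation of univariate ReLU networks through second derivatives is standard [SESS19, BBSS22].

## 3 Preliminaries

The data are $x\sim\mathcal N(0,I_d)$, with $d\ge2$, and $y=f(\langle\theta^*,x\rangle)+\xi$, with independent noise $\xi\sim\mathcal N(0,\sigma^2)$. We write $\gamma_s$ for the $\mathcal N(0,s^2)$ density and set $\gamma=\gamma_1$. Norms and inner products of functions are those of $L^2(\gamma)$, and $|\cdot|$ is the Euclidean norm. A *link* is a centered function with $\|f\|=1$.

Constants $C$ are absolute, constants $C_\tau$ depend on the bias scale $\tau\ge1$, and constants $K$ depend on $\tau$ and the failure probability $\delta$. Their values may change between lines. We fix smooth cutoffs $\mathbf 1_{[-R,R]}\le\chi_R\le\mathbf 1_{[-R-1,R+1]}$ whose first two derivatives are bounded by $C$.

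**Hermite expansions.** Let $f=\sum_j\alpha_jh_j$ in the orthonormal Hermite basis. The information exponent is the least $j$ with $\alpha_j\ne0$. Define
$$U_mg(z)=\mathbb E\,g\big(mz+\sqrt{1-m^2}Z\big),\qquad \mathcal Ag=zg'-g'',\qquad g_m=U_mf .$$
Then $U_mh_j=m^jh_j$, $\mathcal Ah_j=jh_j$, $\langle\mathcal Ag,u\rangle=\langle g',u'\rangle$ and $\|\mathcal Ag\|^2=\|g'\|^2+\|g''\|^2$. We use three elementary facts.

- **(F1)** If $g$ is centered, then $\|g\|\le\|g'\|$, and the three-term recurrence gives $\|zg\|^2\le6\|g'\|^2$. Hence $\int_{|z|>R}g^2\gamma\le6\|g'\|^2/R^2$.
- **(F2)** If $g$ is centered and $B$-Lipschitz, then $|g(z)|\le B(1+|z|)$. Hence $\int_{|z|>R}g^2\gamma\le CB^2e^{-R^2/3}$.
- **(F3)** The ratios $\|g_m'\|/\|g_m\|$ and $\|\mathcal Ag_m\|/\|g_m'\|$ are nondecreasing in $|m|$. Indeed, their squares are means of $j$ under weights tilted by $m^{2j}$.

**The network.** Let $\phi_i(z)=(\varepsilon_iz-b_i)_+$, with i.i.d. biases $b_i$ and independent uniform signs $\varepsilon_i$. The kink of $\phi_i$ is $z_i=\varepsilon_ib_i$, so $\phi_i''=\delta_{z_i}$. *Gaussian biases* means $b_i\sim\mathcal N(0,\tau^2)$, as in [BBSS22]. For $c\in\mathbb R^N$ and $\theta\in\mathbb S^{d-1}$, the population loss is
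$$L(c,\theta)=\mathbb E\Big(y-N^{-1/2}\sum_ic_i\phi_i(\langle\theta,x\rangle)\Big)^2+\lambda|c|^2 .$$
Its empirical version on $n$ samples is $L_n$, and $L_\infty=L$. The *excess risk* is the mean squared error minus $\sigma^2$. It equals $1$ for the zero predictor.

**The projected loss.** Put
$$\mathcal Tg=N^{-1/2}(\langle g,\phi_i\rangle)_i,\quad Q=\mathcal T\mathcal T^*,\quad Q_\lambda=Q+\lambda I,\quad \hat\Sigma=\mathcal T^*\mathcal T,\quad \hat P_\lambda=\hat\Sigma(\hat\Sigma+\lambda)^{-1}.$$
Let $\hat P_0$ be the orthogonal projection onto the span of the features. With $m=\langle\theta,\theta^*\rangle$ and $v_m=\mathcal Tg_m$, expanding the square gives
$$L=1+\sigma^2+c^\top Q_\lambda c-2c^\top v_m,\qquad \min_cL=1+\sigma^2-\Psi(m),\qquad\Psi(m)=\langle\hat P_\lambda g_m,g_m\rangle. \tag{1}$$
We have $\Psi(0)=0$ and, for $|m|<1$,
$$m\Psi'(m)=2\langle\hat P_\lambda g_m,\mathcal Ag_m\rangle. \tag{2}$$
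The landscape is *benign* if $m\Psi'(m)>0$ for $0<|m|<1$. Equivalently, every critical point of $L$ has $m\in\{0,\pm1\}$.

## 4 A Link that Moves under Smoothing

Let $\psi\ne0$ be smooth and compactly supported. Set $f=\kappa\psi''/\gamma$, where $\kappa>0$ is chosen so that $\|f\|=1$. For $|m|<1$, define
$$\psi_m(z)=\int\psi(y)\,\gamma_{\sqrt{1-m^2}}(z-my)\,dy .$$
The symmetry of the bivariate Gaussian density gives $g_m(z)\gamma(z)=\int f(y)\gamma(y)\gamma_{\sqrt{1-m^2}}(z-my)\,dy$. Integrating by parts,
$$g_m\gamma=\kappa m^2\psi_m'',\qquad \langle g_m,\phi_i\rangle=\kappa m^2\psi_m(z_i). \tag{3}$$
Each neuron therefore evaluates $\psi_m$ at its kink.

We now choose $\psi$. Fix an even smooth probability density $\varphi$ supported in $[-1,1]$. For an integer $k$ and $2\le a\le\sqrt k$, let
$$\ell=\frac1{2a\sqrt k},\qquad q=\frac{a+1}{2a},\qquad\pi_j=\binom kjq^j(1-q)^{k-j},\qquad y_j=2\ell(j-kq),$$
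$$\psi(z)=\frac{a^k}{\ell}\sum_{j=0}^k(-1)^{k-j}\pi_j\,\varphi\Big(\frac{z-y_j}{\ell}\Big),\qquad M=k\ell\Big(a-\frac1a\Big)\in\Big[\tfrac38\sqrt k,\tfrac12\sqrt k\Big].$$
Call the resulting link $f_{k,a}$. Throughout, $k$ exceeds a sufficiently large absolute constant.

**Lemma 4.1 (Regularity).** The link $f=f_{k,a}$ is smooth, is supported in $[-\sqrt k/a,\sqrt k/a]$, and satisfies
$$|f^{(r)}(z)|\le C\sqrt a\,\ell^{-r}e^{-z^2}\qquad(0\le r\le4).$$
It lies in $\mathcal F_B$ for $B=Ca^{3/2}\sqrt k$. Its information exponent is $2$, with $\alpha_2=\sqrt2\kappa$ and $k^{-3}a^{-k}\le\kappa\le a^{-k}$.

In particular, $f_{k,a}$ meets the regularity assumptions of [BBSS22] with constants polynomial in $k$. The choice $a=2$ gives $B\asymp\sqrt k$ and $|f(z)|\le Ce^{-z^2}$. The choice $a=\sqrt k$ gives support in $[-1,1]$.

**Lemma 4.2 (Displacement).** Let $|m|\le1/2$ and $x=z-mM$. Then

1. $|\psi_m(z)|\le\sqrt2\,\gamma(x)$ and $|\psi_m'(z)|+|\psi_m''(z)|\le C(1+x^2)\gamma(x)$;
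2. $|\psi_m(z)/\gamma(x)-1|\le C|m|(1+|x|)$;
3. $|\partial_m\psi_m(z)|\le CM$;
4. $\|g_m\|^2\le2^{-k}$, so every network with $|m|\le1/2$ has excess risk at least $1-2^{-k}$.

Thus $\psi_m$ is concentrated near $mM$, which can lie far outside the support of the link. Both lemmas are proved in Appendix A.

## 5 Population Landscape under Gaussian Biases

The lower bound is deterministic and uses only the range of the biases.

**Theorem 5.1 (Bad local minimizers).** Let $f=f_{k,a}$ and $\sqrt{\log k}\le R\le\sqrt k/32$. Suppose that $|b_i|\le R$ for all $i$. Then, for every width, every choice of signs and every $\lambda\ge0$, the loss $L$ has a local minimizer in each hemisphere with
$$0<|m|<16R/\sqrt k .$$
Both have excess risk at least $1-2^{-k}$.

Since $\mathbb P(\max_i|b_i|>R)\le2Ne^{-R^2/(2\tau^2)}$ for Gaussian biases, we obtain the following.

**Corollary 5.2 (Exponential width is necessary).** Suppose the biases are Gaussian and $N\le\frac\delta2\exp\big(\frac{k}{2048\tau^2}\big)$. With probability at least $1-\delta$, the landscape of $f_{k,a}$ has such local minimizers for all $\lambda\ge0$ simultaneously.

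Taking $a=2$ gives the lower bound $\exp(\Omega(B^2/\tau^2))$ on $\mathcal F_B$. Taking $a=\sqrt k$ gives $\exp(\Omega(B^{4/5}/\tau^2))$ for links supported in $[-1,1]$. At polynomial width, the bad minimizers have correlation $O(\tau\sqrt{\log k/k})$.

For $a=2$, the lower bound can also be written as $|\alpha_2|^{-\Omega(1/\tau^2)}$. The sufficient width in [BBSS22] is polynomial in $1/|\alpha_2|$ and the smoothness constants, so on this family their theorem is optimal up to the value of the power.

The next result matches the lower bound on the whole class, and shows that approximation alone is much cheaper.

**Theorem 5.3 (Matching upper bound).** With Gaussian biases, each of the following holds with probability at least $1-\delta$, for all $f\in\mathcal F_B$ simultaneously.

1. If $\lambda\le e^{-C_\tau B^2}$ and $N\ge e^{C_\tau B^2}/\delta$, then $m\Psi'(m)\ge\|g_m'\|^2$ for $|m|<1$. In particular, the landscape is benign.
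2. If $\lambda\le B^{-C_\tau}$ and $N\ge B^{C_\tau}/\delta$, then $\min_cL(c,\theta^*)\le\sigma^2+1/B$.

The proof is in Appendix B. Between polynomial and exponential width, the network can fit the target well, and the minimizers of Theorem 5.1 are far from global.

### 5.1 Proof of Theorem 5.1

Let $m_0=M^{-2}$ and $m_1=16R/\sqrt k$, so that $m_0<m_1\le1/2$. We show that $\Psi$ is larger at $\pm m_0$ than at $\pm m_1$. Put $w=1+R^2$. Then $\|\hat\Sigma\|=\|Q\|\le N^{-1}\sum_i\|\phi_i\|^2\le w$.

Let $|m|=m_0$. Lemma 4.2(2) gives $\psi_m(z_i)\ge\gamma(2R)/2$ for every $i$. Taking $c=v_m/(w+\lambda)$ in (1) and using (3),
$$\Psi(\pm m_0)\ge\frac{|v_{\pm m_0}|^2}{w+\lambda}\ge\frac{\kappa^2k^{-4}e^{-4R^2}}{C(w+\lambda)}. \tag{4}$$

Now let $|m|=m_1$. If $u$ lies in the span of the features, then $u''$ is a measure supported in $[-R,R]$. Hence
$$\langle g_m,u\rangle=\kappa m^2\int\chi_R\psi_m\,u''=\kappa m^2\int(\chi_R\psi_m)''u\,dz .$$
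By Cauchy–Schwarz, $\|\hat P_0g_m\|^2\le\kappa^2\int((\chi_R\psi_m)'')^2/\gamma$.

On the support of $\chi_R$ we have $|z|\le2R$, while $6R\le m_1M\le8R$. So $4R\le|z-mM|\le10R$, and Lemma 4.2(1) gives $|(\chi_R\psi_m)''|\le CR^2e^{-8R^2}$. Since $\hat P_\lambda\preceq\frac w{w+\lambda}\hat P_0$,
$$\Psi(\pm m_1)\le\frac{C\kappa^2R^7e^{-14R^2}}{w+\lambda}. \tag{5}$$

The ratio of (5) to (4) is at most $Ck^4R^7e^{-10R^2}\le Ck^{-5/2}<1$. As $\Psi(0)=0$, the maxima of $\Psi$ on $[0,m_1]$ and on $[-m_1,0]$ are interior. Together with the optimal output weights, they give local minimizers of $L$. Lemma 4.2(4) bounds their excess risk. ∎

## 6 Failure of Gradient Flow

Bad minimizers need not affect training from a random start. Here they do. Consider the procedure of [BBSS22]. Draw $\theta(0)$ uniformly on the sphere, draw $c(0)$ uniformly among $N_0$-sparse vectors of length $\rho$, and run
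$$\dot\theta=-\nabla_\theta^{\mathbb S^{d-1}}L_n,\qquad\dot c=-\mathbf 1(t>T_0)\,\nabla_cL_n . \tag{6}$$
As in that paper, Clarke subgradients are used where $L_n$ is not differentiable.

**Theorem 6.1 (Gradient flow is trapped).** Let the biases be Gaussian, let $k\ge k_0(\tau,\delta)$ and $f=f_{k,a}$, and put $\Gamma=\exp\big(\frac k{200\tau^2}\big)$. Fix any $N\ge N_0\ge1$, $\lambda\in[1/\Gamma,1]$ and $\rho\in(0,\Gamma]$. For all sufficiently large $d$ and all $d^{2.1}\le n\le\infty$, the following holds with probability at least $1-\delta$. The landscape is not benign, and for every $T_0\ge0$, every solution of (6) satisfies
$$|\langle\theta(t),\theta^*\rangle|<1/2\qquad\text{for all }t\ge0.$$
In particular, the excess risk never falls below $1-2^{-k}$. The same holds for $c(0)=0$ and $T_0=0$.

The proof is in Appendix C. There is no upper bound on the width in this theorem. Its range of $n$ includes the sample sizes $\tilde\Omega(d^{5/2})$ that [BBSS22] prescribe at information exponent two. Their recovery guarantee therefore needs exponentially small regularization on $f_{k,a}$.

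## 7 Population Landscape under Heavy-Tailed Biases

Theorem 5.1 suggests spreading the biases more widely, and we first ask how widely at infinite width. Heavy tails make the means of the features large, so we work with the centered features
$$\bar\phi_i=\phi_i-\mathbb E\phi_i(Z)=e_{z_i}+\tfrac12\varepsilon_ih_1,\qquad e_y(z)=\tfrac12\big(|z-y|-\mathbb E|Z-y|\big).$$
They are $1$-Lipschitz, so $\|\bar\phi_i\|\le1$. Define
$$\bar\Sigma=\mathbb E[\bar\phi_1\otimes\bar\phi_1],\qquad P_\lambda=\bar\Sigma(\bar\Sigma+\lambda)^{-1},\qquad\Psi_\infty(m)=\langle P_\lambda g_m,g_m\rangle.$$
This describes an infinitely wide network with an unpenalized output bias.

**Theorem 7.1 (The critical tail exponent).** Let $\lambda>0$ be arbitrary.

1. Suppose that $\liminf_{T\to\infty}T^2\,\mathbb P(|b_1|\ge T)=0$, as holds whenever the variance is finite. Then, for some smooth compactly supported link, $\Psi_\infty$ is not maximized at $m=\pm1$.
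2. Suppose the biases have density $p(b)\propto(\tau^2+b^2)^{-(\nu+1)/2}$, with $0<\nu\le2$ and $\tau^2\ge\max(1,\nu)$. Then, for every link and all $0<|m|<1$,
$$m\Psi_\infty'(m)>0\qquad\text{and}\qquad m\Psi_\infty'(m)\ge(2-\nu)\Psi_\infty(m).$$

The case $\nu=2$ has tails of order $T^{-2}$, so the condition in part 1 is sharp. Part 2 does not require the network to approximate the link well. It holds because Gaussian smoothing does not increase the penalty.

We now return to the finite network of Section 3, with no centering and no output bias.

**Theorem 7.2 (Cauchy biases need only polynomial width).** Let the biases be Cauchy with scale $\tau\ge1$. Let $B\ge2$, $\lambda\in(0,1]$ and $N\ge KB^{32}\lambda^{-8}$. With probability at least $1-\delta$, the following hold for all $B$-Lipschitz links simultaneously.

1. The landscape is benign.
2. The population flow (6) with $c(0)=0$, $T_0=0$ and $m(0)\ne0$ satisfies $|m(t)|\to1$. If also $f\in\mathcal F_B$ and $\lambda\le B^{-C_\tau}$, its limiting excess risk is at most $1/B$.

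Both theorems are proved in Appendix D. Together with Theorem 6.1, they isolate the effect of the bias distribution. Take the link $f_{k,2}$ and run the same population flow, with the same polynomial $N$ and $1/\lambda$, in high dimension. The final excess risk is at least $1-2^{-k}$ with Gaussian biases and $O(k^{-1/2})$ with Cauchy biases.

## 8 Conclusion

With frozen Gaussian biases of fixed scale, a benign landscape on $\mathcal F_B$ costs width $\exp(\Theta(B^2))$, while approximation costs polynomial width. Cauchy biases bring the first cost down to a polynomial as well. We close with two limitations.

**Time and sample size.** The signal of our link at $|m|\le1/2$ is exponentially small in $k$, and so is the barrier. Both are independent of $d$, which is the regime of [BBSS22]. Cauchy biases remove the barrier but do not strengthen the signal. We do not claim training time or sample size polynomial in $B$.

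**The optimal polynomial.** The exponents in Theorem 7.2 have not been optimized. Theorem 5.1 shows that Cauchy biases of fixed scale need $N=\Omega(B)$, and the correct power remains open.

## A Proofs for Section 4

### A.1 Proof of Lemma 4.1

The summands of $\psi$ are supported on the cells $[y_j-\ell,y_j+\ell]$, which have disjoint interiors. Since $1/2\le q\le3/4$, all cells lie in $|z|\le2k\ell=\sqrt k/a$. Integration by parts gives $\alpha_0=\alpha_1=0$ and $\alpha_2=\sqrt2\kappa\int\psi$, where $\int\psi=a^k(2q-1)^k=1$.

Stirling's formula and Pinsker's inequality give the standard binomial bound
$$\pi_j\le Ck^{-1/2}e^{-(j-kq)^2/k}=Ck^{-1/2}e^{-a^2y_j^2}.$$
On the $j$-th cell, $a^2y_j^2\ge2z^2-4\ell^2$. By the Leibniz rule,
$$|(\psi''/\gamma)^{(r)}(z)|\le Ca^kk^{-1/2}\ell^{-3-r}e^{-z^2}\qquad(r\le4). \tag{7}$$
The case $r=0$ and the bound $\ell\ge1/(2k)$ give $\kappa\ge k^{-3}a^{-k}$.

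By Chebyshev's inequality, $O(\sqrt k)$ indices carry half of the binomial mass. Hence $\sum_j\pi_j^2\ge k^{-1/2}/C$, and
$$\kappa^{-2}\ge\int(\psi'')^2=a^{2k}\ell^{-5}\sum_j\pi_j^2\int(\varphi'')^2\ge a^{2k}\ell^{-5}k^{-1/2}/C .$$
This gives $\kappa\le a^{-k}$. Combined with (7) and $k^{-1/4}\ell^{-1/2}=\sqrt{2a}$, it gives the derivative bounds.

Finally, $f$ vanishes at the endpoints of each cell, and $\gamma$ varies by a bounded factor on each cell. The Poincaré inequality on the cells yields $1=\|f\|\le C\ell\|f'\|$. Thus $\|f''\|\le C\sqrt a\,\ell^{-2}\le C\sqrt a\,\ell^{-1}\|f'\|$, and $f\in\mathcal F_B$ for $B=C\sqrt a/\ell$. ∎

### A.2 Proof of Lemma 4.2

For $\zeta\in\mathbb C$, the binomial theorem gives
$$\Lambda(\zeta):=\int e^{\zeta z}\psi(z)\,dz=e^{-k\ell\zeta/a}(\cosh\ell\zeta+a\sinh\ell\zeta)^k\int e^{\ell\zeta z}\varphi(z)\,dz .$$
Write $\ell\zeta=u+iv$. Using $\tanh u\le u+u^2/2$, $\cosh^2u\le e^{u^2}$ and $1+a\le a^2$,
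$$\begin{aligned}|\cosh\ell\zeta+a\sinh\ell\zeta|^2&=(\cosh u+a\sinh u)^2+(a^2-1)\sin^2v\\&\le\cosh^2u\,\big(1+2a\tanh u+a^2u^2+a^2v^2\big)\\&\le\exp\big(2au+2a^2(u^2+v^2)\big).\end{aligned}$$
The integral against $\varphi$ has modulus at most $\cosh u\le e^{|\zeta|^2/4}$. Since $ka^2\ell^2=1/4$, we get $|\Lambda(\zeta)|\le\exp(M\operatorname{Re}\zeta+|\zeta|^2/2)$. The entire function $H(\zeta)=\Lambda(\zeta)e^{-M\zeta-\zeta^2/2}$ therefore satisfies
$$H(0)=1,\qquad|H(\zeta)|\le e^{(\operatorname{Im}\zeta)^2},\qquad|H^{(r)}(\zeta)|\le r!\,e^{(|\operatorname{Im}\zeta|+1)^2}, \tag{8}$$
where the last bound is Cauchy's estimate.

The Laplace transform of $\psi_m$ is $\Lambda(m\zeta)e^{(1-m^2)\zeta^2/2}=H(m\zeta)e^{mM\zeta+\zeta^2/2}$. Fourier inversion on the line $\operatorname{Re}\zeta=x=z-mM$ gives the identity
$$\psi_m(z)=\gamma(x)A(m,x),\qquad A(m,x)=\mathbb E\,H\big(m(x+iZ)\big).$$
For $|m|\le1/2$, (8) implies
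$$|A|\le(1-2m^2)^{-1/2}\le\sqrt2,\qquad|\partial_xA|+|\partial_x^2A|\le C,\qquad|\partial_mA|\le C(1+|x|).$$
Together with $A(0,x)=1$, these bounds prove parts 1–3.

For part 4, use (3), part 1 and the identity $-(z-M/2)^2+z^2/2=M^2/4-(z-M)^2/2$:
$$\|g_m\|^2\le\|g_{1/2}\|^2\le\kappa^2\int\frac{(\psi_{1/2}'')^2}{\gamma}\le C\kappa^2M^4e^{M^2/4}\le Ck^24^{-k}e^{k/16}\le2^{-k}.$$
The best predictor along a direction of correlation $m$ is $g_m$, whose excess risk is $1-\|g_m\|^2$. ∎

## B Proof of Theorem 5.3

Fix $\lambda_0>0$. We claim that with probability at least $1-\delta$, for all $\lambda\le\lambda_0$, all $R\ge1$ and all centered $g$ with $\|\mathcal Ag\|<\infty$,
$$\langle(I-\hat P_\lambda)g,g\rangle\le\int_{|z|>R}g^2\gamma+\eta\|\mathcal Ag\|^2,\qquad\eta=C_\tau\Big(\lambda_0e^{4R^2}+\frac1{\lambda_0\sqrt{N\delta}}\Big). \tag{9}$$

Since $I-\hat P_\lambda\preceq I-\hat P_{\lambda_0}$, we may take $\lambda=\lambda_0$. Let $\Sigma=\mathbb E[\phi_1\otimes\phi_1]$. Then $\mathbb E\|\hat\Sigma-\Sigma\|_{\rm HS}^2\le\mathbb E(1+b_1^2)^2/N$. By Markov's inequality and the resolvent identity, $I-\hat P_{\lambda_0}$ is within $C_\tau/(\lambda_0\sqrt{N\delta})$ of $\lambda_0(\Sigma+\lambda_0)^{-1}$ in operator norm.

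The quadratic form of the latter operator at $g$ is the minimum of $\|g-\mathbb E[w\phi_1]\|^2+\lambda_0\mathbb Ew^2$ over functions $w(b_1,\varepsilon_1)$. The function $u=\chi_Rg$ satisfies $u(z)=\int u''(b)(z-b)_+db$, so it is represented by $w=2\,\mathbf 1(\varepsilon_1=1)\,u''(b_1)/\gamma_\tau(b_1)$. For this choice,
$$\mathbb Ew^2=2\int(u'')^2/\gamma_\tau\le C_\tau e^{(R+1)^2}\|\mathcal Ag\|^2 .$$
This proves (9).

For part 1, take $R=10B$, $\lambda_0=e^{-C_\tau B^2}$ and $N\ge\lambda_0^{-4}/\delta$, with the constant large enough that $\eta\le1/(32B^4)$. Let $g=g_m$. By (F3), $\|\mathcal Ag\|^2\le2B^2\|g'\|^2$. By (9) and (F1),
$$\|(I-\hat P_\lambda)g\|^2\le\langle(I-\hat P_\lambda)g,g\rangle\le\|g'\|^2/(8B^2).$$
Now (2) gives
$$m\Psi'(m)\ge2\|g'\|^2-2\|(I-\hat P_\lambda)g\|\,\|\mathcal Ag\|\ge\|g'\|^2 .$$

For part 2, apply (9) to $g=f$, using (F2) and $\|\mathcal Af\|^2\le2B^4$. With $R^2=C\log B$, $\lambda_0=B^{-C_\tau}$ and $N\ge\lambda_0^{-4}/\delta$, we obtain $1-\Psi(1)\le1/B$. ∎

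## C Proof of Theorem 6.1

**Random features.** Set $m_0=1/M$ and $m_1=M^{-2/3}$. With $\omega=c(0)/\rho$, define
$$X_m=\sum_i\omega_i\psi_m(z_i),\qquad Y_m=\Big(\frac1N\sum_i\psi_m(z_i)^2\Big)^{1/2},$$
so that $|v_m|=\kappa m^2Y_m$. We claim that, with probability at least $1-\delta/2$,
$$\|Q\|\le K,\quad|X_{\pm m_0}|\ge\frac1K,\quad|X_{\pm m_1}|\le M^{-3},\quad|v_{\pm m_1}|\ge2\kappa e^{-M},\quad|v_{\pm1/2}|^2\le\frac{K\kappa^2}{\Gamma^2}. \tag{10}$$

The vector $\omega$ is independent of the features, and $\mathbb E\omega\omega^\top=I/N$. For $|m|\le1/2$, Lemma 4.2(1) therefore gives
$$\mathbb EX_m^2=\mathbb EY_m^2\le2\,\mathbb E\gamma(z_1-mM)^2\le\exp\Big(-\frac{m^2M^2}{3\tau^2}\Big).$$
Also $\mathbb E\operatorname{tr}Q\le1+\tau^2$ and $M^2/12\ge k/100$. Markov's inequality proves the three upper bounds in (10).

By Markov's inequality again, we may assume that $|b_i|\le K$ for at least half of all indices, and for at least half of the support of $\omega$. For these indices, Lemma 4.2(2) gives
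$$\psi_{\pm m_0}(z_i)\ge\tfrac12\gamma(K+1),\qquad\psi_{\pm m_1}(z_i)\ge\tfrac12\gamma(K+M^{1/3}).$$
The second inequality yields the bound on $|v_{\pm m_1}|$ for large $k$. Given the features and the support of $\omega$, the first shows that $X_{\pm m_0}$ is the inner product of a uniform unit vector in $\mathbb R^{N_0}$ with a fixed vector of length at least $\sqrt{N_0}/K$. A coordinate of such a unit vector has modulus below $x/\sqrt{N_0}$ with probability at most $Cx$. This completes the proof of (10).

On this event, $\Psi(\pm1/2)\le|v_{\pm1/2}|^2/\lambda\le K\kappa^2/\Gamma$. Since $2M\le\sqrt k$ and $\kappa\le2^{-k}$, for large $k$ we have
$$|v_m|\ge\kappa e^{-M}\quad\Longrightarrow\quad\Psi(m)\ge\frac{\kappa^2e^{-2M}}{K+1}\ge\max_\pm\Psi(\pm\tfrac12)+3\kappa^3. \tag{11}$$
Taking $m=m_1$ shows that the landscape is not benign.

**Sampling error.** We use two results of [BBSS22]. First, $L_n$ is nonincreasing along (6) (their Appendix E). Second, fix $f,\sigma,N,\tau,\delta$ and a radius for $c$. With probability at least $1-\delta/4$, both $|L_n-L|$ and $|\nabla L_n-\nabla L|$ are
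$$O\Big(\sqrt{d\log n/n}+(d\log n)^2/n\Big),$$
uniformly over $\theta$ and over $c$ within that radius (the uniform convergence lemmas in their Appendix D). The gradient bound extends to Clarke subgradients because $\nabla L$ is continuous.

Let $\Delta>0$ be sufficiently small in terms of the fixed parameters. For large $d$, with probability at least $1-\delta/2$, both errors are at most $\Delta$ on $\{|c|\le2\Gamma\}$, and $|m(0)|\le\Delta$. The rest of the proof is deterministic.

**First phase.** For $t\le T_0$, the population loss equals a constant minus $2\kappa\rho N^{-1/2}F(m)$, where $F(m)=m^2X_m$. Write $o(1)$ for quantities that vanish with $\Delta$, uniformly in time. Then $F(m(0))=o(1)$, and descent of $L_n$ gives
$$F(m(t'))\ge F(m(t))-o(1)\qquad(t\le t'\le T_0).$$
If $|m|$ reaches $m_0$, then at that moment $F\ge-o(1)$ and $|F|\ge1/(KM^2)$. Hence $F\ge1/(KM^2)$. For the rest of the phase, $F\ge1/(KM^2)-o(1)>|F(\pm m_1)|$. So $|m(t)|<m_1$ on $[0,T_0]$. When $c(0)=0$ and $T_0=0$, this conclusion is immediate and the bounds on $X_m$ are not needed.

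**Second phase.** Suppose that $|m|$ first reaches $1/2$ at time $t_*$. Choose $t_1\in(T_0,t_*)$ with $|m(t_1)|=m_1$. We show that the output weights equilibrate before $m$ can move appreciably.

On $[T_0,t_*]$, Lemma 4.2 gives $|v_m|\le\kappa$ and $|\partial_mv_m|\le CM\kappa$. Put $r=Q_\lambda c-v_m$. Then $\dot c=-2r+e$, with $|e|\le\Delta$ while $|c|\le2\Gamma$. If $\Gamma\le|c|\le2\Gamma$, then $\frac d{dt}|c|\le-2\lambda\Gamma+2\kappa+\Delta<0$. Hence $|c|\le\Gamma$ throughout.

Both $\Gamma$ and $CM$ are at most $\kappa^{-0.01}$. Therefore
$$|\dot m|\le2|c|\,|\partial_mv_m|+\Delta\le\kappa^{0.9},\qquad\Big|\frac d{dt}v_m\Big|\le\kappa^{1.8}.$$
From $\dot r=-2Q_\lambda r+Q_\lambda e-\frac d{dt}v_m$ we obtain, for $t\in[t_1,t_*]$,
$$|r(t)|\le(K+2)\Gamma e^{-2\lambda(t-t_1)}+\kappa^{1.8}/\lambda .$$

Let $t_2=t_1+\lambda^{-1}\log(1/\kappa)$. In this time $m$ moves by at most $\kappa^{0.8}$, so $t_2<t_*$. At time $t_2$ we have $|r|\le\kappa^{1.7}$ and $|v_m|\ge2\kappa e^{-M}-\kappa^{1.7}\ge\kappa e^{-M}$. Since $L=1+\sigma^2-\Psi(m)+r^\top Q_\lambda^{-1}r$, (11) gives
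$$L(t_2)\le1+\sigma^2-\max_\pm\Psi(\pm\tfrac12)-2\kappa^3\le L(t_*)-2\kappa^3 .$$
For $\Delta<\kappa^3$, this contradicts $L_n(t_*)\le L_n(t_2)$. The excess risk bound is Lemma 4.2(4). ∎

## D Proofs for Section 7

For centered $g$, write $\|g\|_\Sigma^2=\langle\bar\Sigma g,g\rangle\le\|g\|^2$. Since $\|\bar\Sigma\|\le1$,
$$\frac{\|g_m\|_\Sigma^2}{1+\lambda}\le\Psi_\infty(m)\le\frac{\|g_m\|_\Sigma^2}{\lambda}. \tag{12}$$

If the biases have an even positive density $p$, then $z_1$ and $\varepsilon_1$ are independent, and
$$\bar\Sigma=\tfrac14h_1\otimes h_1+\int e_y\otimes e_y\,p(y)\,dy .$$
Every $u\in C_c^2$ satisfies $u(z)=\frac12\int u''(y)|z-y|\,dy$. By Cauchy–Schwarz, for centered $g$,
$$\langle g,u\rangle=\int u''(y)\langle g,e_y\rangle\,dy\le\|g\|_\Sigma\Big(\int(u'')^2/p\Big)^{1/2}. \tag{13}$$
In particular, $\|g\|_\Sigma>0$ unless $g=0$.

### D.1 Proof of Theorem 7.1

**Part 1.** Take $T\ge2$ and a smooth $\psi$ with $\mathbf 1_{[2T,3T]}\le\psi\le\mathbf 1_{[T,4T]}$. Let $f=\kappa\psi''/\gamma$. By (3), $\|g_m\|_\Sigma^2=\kappa^2m^4\,\mathbb E\psi_m(z_1)^2$, where $\psi_{\pm1}(z)=\psi(\pm z)$. Hence
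$$\Psi_\infty(\pm1)\le\kappa^2\,\mathbb P(|b_1|\ge T)/\lambda .$$
At $m=1/T$ we have $\psi_m(z)\ge T\int_2^3\gamma_{\sqrt{1-m^2}}(z-x)\,dx$. So $\Psi_\infty(1/T)\ge c_0\kappa^2T^{-2}$, where $c_0>0$ depends only on $\lambda$ and the bias law. For a suitable large $T$, this exceeds $\Psi_\infty(\pm1)$.

**Part 2.** For a scalar $\beta$ and a function $w$, set
$$J(\beta,w)=\tfrac\beta2h_1+\int w(y)e_y\,dy,\qquad\mathcal R(\beta,w)=\beta^2+\int w^2/p .$$
With $\mathcal R$ as the squared norm on the domain, $JJ^*=\bar\Sigma$. Thus
$$\Psi_\infty(m)=\max_{\beta,w}\ \big\{2\langle g_m,u\rangle-\|u\|^2-\lambda\mathcal R(\beta,w)\big\},\qquad u=J(\beta,w). \tag{14}$$
At the maximizer, $u=P_\lambda g_m\ne0$ and $\Psi_\infty(m)=\|u\|^2+\lambda\mathcal R$.

Let $0<\eta<1$ and $s=\sqrt{1-\eta^2}$. The identity $U_\eta e_y=\eta\,\mathbb E\,e_{(y-sZ)/\eta}$ and a change of variables give
$$U_\eta J(\beta,w)=J(\eta\beta,\eta^2U_\eta w).$$
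We claim that
$$\mathcal R(\eta\beta,\eta^2U_\eta w)\le\eta^{2-\nu}\,\mathcal R(\beta,w). \tag{15}$$

Let $F(t,x)=r^{\nu+1}$, where $r^2=(1-t)\tau^2+x^2$, so that $1/p\propto F(0,\cdot)$. For $0\le t<1$,
$$\partial_tF+\tfrac12\partial_x^2F=\tfrac{\nu+1}2\,r^{\nu-1}\Big(1-\tau^2+(\nu-1)\frac{x^2}{r^2}\Big)\le0 .$$
Hence $\mathbb EF(s^2,x-sZ)\le F(0,x)$. Jensen's inequality and the substitution $x=\eta y+sZ$ now give
$$\int(\eta^2U_\eta w)^2F(0,y)\,dy\le\eta^{2-\nu}\int w(x)^2\,\mathbb EF(s^2,x-sZ)\,dx\le\eta^{2-\nu}\int w(x)^2F(0,x)\,dx .$$
This proves (15).

Take the maximizer of (14) at $m$. For $|m|<\eta<1$, use $U_\eta u$ as a competitor at $m/\eta$. We have $\langle g_{m/\eta},U_\eta u\rangle=\langle g_m,u\rangle$, and $\|U_\eta u\|\le\eta\|u\|$ because $u$ is centered. Therefore
$$\Psi_\infty(m/\eta)-\Psi_\infty(m)\ge(1-\eta^2)\|u\|^2+(1-\eta^{2-\nu})\lambda\mathcal R .$$
Dividing by $1-\eta$ and letting $\eta\uparrow1$ gives $m\Psi_\infty'(m)\ge2\|u\|^2+(2-\nu)\lambda\mathcal R$. Both claims follow. ∎

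### D.2 Proof of Theorem 7.2

Now $p$ is the Cauchy density, which is the case $\nu=1$. Concentration in operator norm is not enough here, because $\|g_m\|_\Sigma/\|g_m\|$ can be exponentially small. We use the weaker norm
$$[g]=\sup\{\langle g,u\rangle:\ u\text{ is 1-Lipschitz}\}$$
on centered functions. It satisfies $[g]\le\|g\|$ and $[\mathcal Ag]\le\int|g'|\gamma\le\|g'\|$.

**Lemma D.1 (Concentration).** Let $\lambda\in(0,1]$ and $N\ge K$. With probability at least $1-\delta$, for all centered $g$ and $\tilde g$,
$$|\langle(\hat P_\lambda-P_\lambda)g,\tilde g\rangle|\le K\lambda^{-4}N^{-1/2}[g][\tilde g].$$

*Proof.* We first treat the centered features. Let $S=N^{-1}\sum_i\bar\phi_i\otimes\bar\phi_i$.

For each sign $\varepsilon$, the function $y\mapsto\langle g,e_y+\varepsilon h_1/2\rangle$ is bounded by $[g]$. Its total variation is also at most $[g]$, because $\sum_l\pm(e_{y_{l+1}}-e_{y_l})$ is $1$-Lipschitz for increasing $y_l$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-\delta/3$, the frequencies of all events $\{\varepsilon_i=\varepsilon,\ z_i\le y\}$ are within $KN^{-1/2}$ of their probabilities. Integration by parts then gives
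$$|\langle(S-\bar\Sigma)g,\tilde g\rangle|\le KN^{-1/2}[g][\tilde g].$$
Consequently $\|(S-\bar\Sigma)g\|\le KN^{-1/2}[g]$ and $\|S-\bar\Sigma\|\le KN^{-1/2}$. Also $\|Sg\|\le[g]$ and $\|\bar\Sigma g\|\le[g]$.

On the right side of the identity $\lambda S(S+\lambda)^{-1}=S-S(S+\lambda)^{-1}S$, replace the four occurrences of $S$ by $\bar\Sigma$ one at a time. This gives
$$|\langle(S(S+\lambda)^{-1}-P_\lambda)g,\tilde g\rangle|\le K\lambda^{-3}N^{-1/2}[g][\tilde g].$$

It remains to undo the centering. Write $Q=\bar Q+\mu\mu^\top$, where $\bar Q_{ij}=\langle\bar\phi_i,\bar\phi_j\rangle/N$ and $\mu_i=N^{-1/2}\mathbb E_Z\phi_i(Z)$. Let $c=(\bar Q+\lambda)^{-1}\mathcal Tg$, and define $\tilde c$ likewise. The Sherman–Morrison formula gives
$$\langle(S(S+\lambda)^{-1}-\hat P_\lambda)g,\tilde g\rangle=\frac{(\mu^\top c)(\mu^\top\tilde c)}{1+\mu^\top(\bar Q+\lambda)^{-1}\mu}. \tag{16}$$
We have $|c|\le[g]/\lambda$, $|\bar Q_{ij}|\le1/N$ and $\lambda c=\mathcal Tg-\bar Qc$. Hence $\max_i|c_i|\le2\lambda^{-2}N^{-1/2}[g]$.

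Put $A_r=N^{-1}\sum_i(\mathbb E_Z\phi_i(Z))^r$. The denominator in (16) is at least $A_2/2$, so (16) has modulus at most $8\lambda^{-4}[g][\tilde g]A_1^2/A_2$. Hölder's inequality gives $A_1^2/A_2\le A_{2/3}^{3/2}A_2^{-1/2}$.

Now $(-b_i)_+\le\mathbb E_Z\phi_i(Z)\le1+|b_i|$. Since $\mathbb E|b_1|^{2/3}<\infty$, we have $A_{2/3}\le K$ with probability at least $1-\delta/3$. With the same probability, some Cauchy bias is below $-N/K$, and then $A_2\ge N/K^2$. So $A_1^2/A_2\le KN^{-1/2}$. ∎

**Lemma D.2 (Reverse inequality).** If $f$ is a $B$-Lipschitz link and $g=g_m$ with $0<|m|<1$, then
$$[g]\,[\mathcal Ag]\le C_\tau B^{16}\|g\|_\Sigma^2 .$$

*Proof.* *Step 1: polynomials.* Let $u=\sum_{j=1}^Du_jh_j$, and set $W=\gamma\sum_{j\ge2}u_jh_{j-2}/\sqrt{j(j-1)}$. Then $W''=(u-u_1h_1)\gamma$, so $\int W^2p=\|u-u_1h_1\|_\Sigma^2$. Since $|u_1|\le2\|u\|_\Sigma$, this is at most $9\|u\|_\Sigma^2$.

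In this step, $\|\cdot\|_1$ and $\|\cdot\|_2$ denote Lebesgue norms. If $X/\gamma$ is a polynomial of degree at most $D+1$, then $X$ lies in the span of the first $D+2$ eigenfunctions of $-\partial_z^2+z^2$. Hence
$$\|X'\|_2+\|zX\|_2\le C\sqrt D\|X\|_2,\qquad\|X\|_1\le C\|(1+|z|)X\|_2\le C\sqrt D\|X\|_2 .$$
Combining the first bound with $\|W\|_2^4\le\int W^2p\cdot\int W^2/p$ gives $\|W\|_2\le C_\tau\sqrt D\|u\|_\Sigma$. Finally, $u\gamma=(W'-u_1\gamma)'$ and $u'\gamma=u_1\gamma+W'''+zW''$. Therefore
$$[u]\le|u_1|+\|W'\|_1\le C_\tau D^{3/2}\|u\|_\Sigma,\qquad[\mathcal Au]\le\|u'\gamma\|_1\le C_\tau D^{5/2}\|u\|_\Sigma. \tag{17}$$

*Step 2: a crude bound.* By (F3), $\|g'\|\le B\|g\|$. Suppose $R\ge1$ satisfies $\int_{|z|>R}g^2\gamma\le\|g\|^2/2$. Let $u$ be the Hermite truncation of $g$ at degree $\lfloor16B^2\rfloor$. Then $\|g-u\|\le\|g\|/4$, so $\langle g,\chi_Ru\rangle\ge\|g\|^2/4$. Moreover,
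$$\int((\chi_Ru)'')^2/p\le C_\tau R^2e^{(R+1)^2/2}B^4\|g\|^2 .$$
By (13),
$$\|g\|\le C_\tau B^2e^{R^2/3}\|g\|_\Sigma. \tag{18}$$

*Step 3: two ranges of $m$.* Let $\eta=e^{-1/B^2}$. By Jensen's inequality, $\|u'\|\le B\|u\|$ implies $\|U_\eta u\|\ge\|u\|/e$.

Suppose $|m|\ge\eta$. Then $\|g\|\ge1/e$ and $g$ is $B$-Lipschitz, so (F2) allows $R^2=6\log B+C$ in (18). Thus
$$[g][\mathcal Ag]\le B\|g\|^2\le C_\tau B^9\|g\|_\Sigma^2 .$$

Suppose instead that $|m|<\eta$. By (F1), we may take $R=4B$ in (18), which gives $\|g\|\le e^{C_\tau B^2}\|g\|_\Sigma$. Since $g=U_\eta g_{m/\eta}$, (F3) and the bound from Jensen's inequality give
$$\sum_je^{2j/B^2}\langle g,h_j\rangle^2=\|g_{m/\eta}\|^2\le e^2\|g\|^2 .$$
Let $u$ be the truncation of $g$ at degree $D=\lceil C_\tau B^4\rceil$, with a large enough constant. Using $j\le B^2e^{j/B^2}$,
$$\|(g-u)'\|^2\le B^2e^{2-D/B^2}\|g\|^2\le\|g\|_\Sigma^2 .$$
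Each of $\|g-u\|_\Sigma$, $[g-u]$ and $[\mathcal A(g-u)]$ is therefore at most $\|g\|_\Sigma$. Now (17) gives $[g]\le C_\tau B^6\|g\|_\Sigma$ and $[\mathcal Ag]\le C_\tau B^{10}\|g\|_\Sigma$. ∎

**Proof of Theorem 7.2.** Identity (2) also holds for $\Psi_\infty$ and $P_\lambda$. Combining it with Theorem 7.1(2), (12) and the two lemmas,
$$m\Psi'(m)\ge\Psi_\infty(m)-K\lambda^{-4}N^{-1/2}B^{16}\|g_m\|_\Sigma^2\ge\tfrac14\|g_m\|_\Sigma^2>0$$
under the stated condition on $N$. This proves part 1.

For part 2, $L$ is $C^1$ because $\partial_m\langle g_m,\phi_i\rangle=\langle U_mf',\phi_i'\rangle$. Part 1 gives $v_{m(0)}\ne0$, so the loss immediately falls below $1+\sigma^2$. The trajectory is bounded since $\lambda>0$, and its limit points are critical. Every critical point with $|m|<1$ has $m=0$ and loss $1+\sigma^2$. Hence $|m(t)|\to1$, and the limiting excess risk is at most $1-\min_\pm\Psi(\pm1)$.

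Finally, let $f\in\mathcal F_B$. Use $(\beta,w)=(0,(\chi_Rg_{\pm1})'')$ in (14), for which $J(\beta,w)$ is $\chi_Rg_{\pm1}$ minus its mean. With (F2) and Lemma D.1, this gives
$$1-\Psi(\pm1)\le CB^2e^{-R^2/3}+C_\tau\lambda B^4e^{R^2}+B^{-16}.$$
For $R^2=C\log B$ and $\lambda\le B^{-C_\tau}$, the right side is at most $1/B$. ∎
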